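\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PC}{\mathrm{PC}}
\newcommand{\ind}{\mathbf{1}}

\title{The $L^1$-Potts functional: short proofs of\\ convergence and exact recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weinmann, Storath and Demaret proved that discrete $L^1$-Potts functionals $\Gamma$-converge to the continuous one and that their minimizers accumulate at its minimizers. They also proved that $L^1$-Potts minimization undoes a mild, unknown blur exactly. We give short, self-contained proofs of both results at full strength. The first follows from one application of dominated convergence and needs no uniform bound on the minimizers. The second follows from one inequality for a single blurred edge, which covers continuous and sampled data alike and gives a larger range of parameters. For completeness, we also record the known short argument for minimization in quadratic time and linear space.
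\end{abstract}

\section{Introduction}

This article is concerned with the \emph{$L^1$-Potts functional}
\begin{equation}\label{eq:potts}
  P_\gamma(u)=\gamma\,J(u)+\|u-f\|_1
\end{equation}
and with its discretizations. The data $f$ lie in $L^1[0,1]$, the parameter $\gamma$ is positive, and $J(u)$ is the number of jumps of the step function $u$.

Penalties on the number of jumps come from statistical physics \cite{Potts} and entered image analysis through the work of S.~Geman and D.~Geman \cite{GG}. They are most often paired with a quadratic data term. The theory for the $L^1$ data term was developed by A.~Weinmann, M.~Storath and L.~Demaret \cite{WSD}. Their paper has three principal results: (i) convergence of the discrete models and of their minimizers; (ii) exact minimization of the discrete model in quadratic time and linear space; (iii) exact recovery of step functions from mildly blurred data. Our contribution consists of simpler proofs of the two analytic results (i) and (iii), for which the only earlier proofs we know are those of \cite{WSD}. We use nothing beyond basic integration theory.

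Result (i) is \cite[Theorem~2.9]{WSD}. Its difficulty is that the sublevel sets of $P_\gamma$ need not be compact in $L^1$, as the spikes $k\ind_{(0,1/k)}$ show. In \cite{WSD} this is overcome by bounding all minimizers in the supremum norm, using estimates for medians and a procedure that removes high plateaus. The whole argument passes through five lemmas and an auxiliary semi-discrete model. The $L^2$ analogue was treated earlier by A.~Kempe et al.\ \cite{KLWW}, who reduce the problem to a space of partitions, and by L.~Boysen et al.\ \cite{BKLMW}. These proofs also place the minimizers in a compact set before passing to the limit. We skip this step. We take a limit almost everywhere and observe that any mass lost in the limit is charged in full to the data term. The resulting inequality \eqref{eq:defect} gives lower semicontinuity, existence and $L^1$ convergence together; see Theorem~\ref{thm:gamma}. Its two ingredients are classical. Pointwise limits of step functions with boundedly many jumps are a standard tool, cf.\ \cite[Chapter~5]{Braides}, and the alternative that a value stays bounded or its region vanishes is also used in \cite{CF}. The dominated convergence step is the argument behind the Riesz--Scheff\'e lemma, in the form of the case $p=1$ of the Brezis--Lieb lemma \cite{BL}.

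Result (ii) is \cite[Theorem~3.3]{WSD}. There, the dynamic program of F.~Friedrich et al.\ \cite{FKLW} is combined with a data structure for medians. A simpler algorithm of Viterbi type was later given by M.~Storath, A.~Weinmann and M.~Unser \cite{SWU}. In Section~\ref{sec:algorithm} we derive the complexity bound by their method. We claim no novelty for that section, and the other sections do not depend on it.

Result (iii) consists of \cite[Theorems~4.4 and~4.5]{WSD}. The original proof modifies a competitor in stages. Jumps are moved off the plateaus, missing jumps are inserted, the levels are corrected, surplus jumps are deleted, and finally the jump positions are compared. We replace these stages by a lower bound on an interval containing a single edge (Lemma~\ref{lem:edge}) and sum it over the edges. This yields Theorems~\ref{thm:recovery} and~\ref{thm:recoveryDiscrete}, under weaker hypotheses than in \cite{WSD}. We use the fact that a symmetrically blurred edge passes through half its height at the true jump. This fact already appears in \cite{WSD} and in the work of R.~Choksi and Y.~van Gennip on bar codes \cite{CvG}, where the data term is quadratic and the two levels are prescribed.

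\section{Discretization of the Potts model and $\Gamma$-convergence}\label{sec:gamma}

Functions which agree almost everywhere are identified. Let $\PC\subset L^1[0,1]$ be the space of step functions. We put $J(u)=\infty$ for $u\notin\PC$, so that \eqref{eq:potts} defines $P_\gamma$ on all of $L^1[0,1]$.

\subsection{The discrete functionals}

Let $X^k\subset[0,1]$ be finite grids containing $0$ and $1$. Their mesh sizes $\eta_k$, that is, the lengths of the longest grid intervals, are assumed to tend to $0$. This holds in particular for nested grids with dense union, which is the setting of \cite{WSD}. The step functions with all jumps in $X^k$ form a finite-dimensional space $\PC^k$.

The sampled data $f^k\in\PC^k$ are defined in one of two ways. For \emph{integral sampling}, the value of $f^k$ on a grid interval is the mean of $f$ over that interval. For \emph{point sampling}, $f$ is assumed to be continuous, and we take its value at some point of the interval. The discrete functional is
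\[
  P^k_\gamma(u)=\gamma\,J(u)+\|u-f^k\|_1\quad\text{for }u\in\PC^k,
  \qquad P^k_\gamma(u)=\infty\quad\text{otherwise}.
\]
It is lower semicontinuous and coercive on $\PC^k$, so it has a minimizer.

For continuous $f$, uniform continuity gives $\|f^k-f\|_1\to0$. For integral sampling this extends to all $f\in L^1$ by density, because averaging is a linear contraction of $L^1$. Hence, by the triangle inequality,
\begin{equation}\label{eq:close}
  \sup_{u\in\PC^k}|P^k_\gamma(u)-P_\gamma(u)|\le\|f^k-f\|_1\to0 .
\end{equation}

\subsection{Convergence of the functionals and of their minimizers}

By definition, $(P_\gamma^k)$ \emph{$\Gamma$-converges} to $P_\gamma$ if the following holds for every $v\in L^1$:
\begin{enumerate}
\item[(a)] $P_\gamma(v)\le\liminf_k P^k_\gamma(v^k)$ for every sequence $v^k\to v$ in $L^1$;
\item[(b)] $P_\gamma(v)\ge\limsup_k P^k_\gamma(v^k)$ for some sequence $v^k\to v$ in $L^1$.
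\end{enumerate}
We need one lemma.

\begin{lemma}\label{lem:defect}
Suppose that $P_\gamma(u^k)\to c<\infty$. Then a subsequence of $(u^k)$ converges almost everywhere to some $u\in\PC$, and along this subsequence
\begin{equation}\label{eq:defect}
  P_\gamma(u)+\lim_k\|u^k-u\|_1\le c .
\end{equation}
\end{lemma}

\begin{proof}
Both $J(u^k)$ and $\|u^k\|_1$ are eventually bounded. Along a subsequence, $J(u^k)$ therefore equals a fixed number $m$, and
\[
  u^k=\sum_{i=0}^m a_i^k\,\ind_{(t_i^k,\,t_{i+1}^k)},\qquad
  0=t_0^k<\dots<t_{m+1}^k=1,\qquad t_i^k\to t_i .
\]
If $t_i<t_{i+1}$, then $(a_i^k)_k$ is bounded, since $|a_i^k|\,(t_{i+1}^k-t_i^k)\le\|u^k\|_1$. So we may assume that $a_i^k\to a_i$ for all such $i$. Let $u=a_i$ on each nonempty interval $(t_i,t_{i+1})$. Then $J(u)\le m$, and $u^k\to u$ pointwise outside $\{t_0,\dots,t_{m+1}\}$.

The functions $|u^k-f|-|u^k-u|$ converge almost everywhere to $|u-f|$. By the triangle inequality, they are also bounded by $|u-f|$ in absolute value. Dominated convergence gives
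\[
  P_\gamma(u^k)-\|u^k-u\|_1\;\longrightarrow\;\gamma m+\|u-f\|_1\;\ge\;P_\gamma(u),
\]
which is \eqref{eq:defect}.
\end{proof}

\begin{theorem}\label{thm:gamma}
The functionals $P^k_\gamma$ $\Gamma$-converge to $P_\gamma$. If $u^k$ minimizes $P^k_\gamma$ for each $k$, then $(u^k)$ has an accumulation point in $L^1[0,1]$, and all its accumulation points minimize $P_\gamma$. In particular, $P_\gamma$ attains its infimum.
\end{theorem}

\begin{proof}
For (a), we may assume that $c=\liminf_kP^k_\gamma(v^k)$ is finite. By \eqref{eq:close}, $P_\gamma(v^k)\to c$ along a subsequence. The almost everywhere limit provided by Lemma~\ref{lem:defect} must be $v$, so $P_\gamma(v)\le c$.

For (b), take $v^k=v$ if $v\notin\PC$. If $v\in\PC$, let $v^k$ equal the right limit $v(x^+)$ on each grid interval $(x,x')$. A jump of $v^k$ at $x'$ requires a jump of $v$ in $(x,x']$, so $J(v^k)\le J(v)$. Moreover, $v^k$ differs from $v$ on at most $J(v)$ grid intervals, so $\|v^k-v\|_1\le2\|v\|_\infty J(v)\,\eta_k\to0$. With \eqref{eq:close}, this proves (b).

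Now let $u^k$ minimize $P^k_\gamma$. From (b) we get $\limsup_kP^k_\gamma(u^k)\le\inf P_\gamma$, and so $P_\gamma(u^k)\to\inf P_\gamma$ by \eqref{eq:close}. Lemma~\ref{lem:defect} gives a subsequence and a function $u$ with
\[
  P_\gamma(u)+\lim_k\|u^k-u\|_1\le\inf P_\gamma\le P_\gamma(u).
\]
Thus $u$ minimizes $P_\gamma$, and the subsequence converges to $u$ in $L^1$. If we start from a subsequence converging to a given accumulation point, the same argument shows that this point is a minimizer.
\end{proof}

The sampled data entered only through $\|f^k-f\|_1\to0$. The choice $f^k=f$ therefore also gives the semi-discrete statement \cite[Theorem~2.7]{WSD}.

\section{Exact minimization of the discrete $L^1$-Potts functional}\label{sec:algorithm}

Written in coordinates, with the lengths of the grid intervals as weights, the discrete functional has the form
\begin{equation}\label{eq:weighted}
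  \gamma\,\#\{i:u_i\ne u_{i+1}\}+\sum_{i=1}^n w_i|u_i-f_i|,\qquad u\in\R^n .
\end{equation}
We combine the approach of \cite{SWU} with the storage of last jump positions from \cite{FKLW}. Arithmetic operations have unit cost. The algorithm differs from that of \cite{WSD} and needs no bound on the ratios of the weights.

\begin{theorem}
For arbitrary positive weights, a minimizer of \eqref{eq:weighted} can be computed in $O(n^2)$ time and $O(n)$ space.
\end{theorem}

\begin{proof}
Let $V=\{f_1,\dots,f_n\}$. For a block $I$ on which $u$ is constant, the function $y\mapsto\sum_{i\in I}w_i|y-f_i|$ is coercive and piecewise linear with kinks in $V$. It has a minimizer in $V$, and using this value on $I$ creates no jump. So it suffices to minimize over $V^n$.

Let $B_r(y)$ be the least cost for the data $f_1,\dots,f_r$ among all $u\in V^r$ with $u_r=y$. Let $y_r$ minimize $B_r$, and put $b_r=B_r(y_r)$. Either $u_{r-1}=y$ or a jump is paid for. Hence, starting from $B_0\equiv0$ and $b_0=0$,
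\[
  B_r(y)=w_r|y-f_r|+\min\{B_{r-1}(y),\;b_{r-1}+\gamma\}.
\]
We update the table $B$ in place, at a cost of $O(n)$ per step. In a second table we keep numbers $Z(y)$, initially $0$, and set $Z(y)=r-1$ whenever the second term of the minimum is strictly smaller. After step $r$ we store $y_r$ and $z_r=Z(y_r)$. Unrolling the recursion gives
\[
  b_r=b_{z_r}+\gamma+\sum_{i=z_r+1}^r w_i|y_r-f_i|,
\]
where $b_{z_r}+\gamma$ is omitted if $z_r=0$. Thus a minimizer for the first $z_r$ data, continued by the constant $y_r$, is a minimizer for the first $r$ data. Going back from $r=n$ recovers a minimizer from the $O(n)$ stored numbers.
\end{proof}

\section{Exact recovery from mildly blurred data}\label{sec:recovery}

We now take $f=K*g$, where $g\in\PC$ is continued to $\R$ by its first and last value. The kernel is as in \cite{WSD}.

\begin{assumption}\label{as:kernel}
The function $K\in L^1(\R)$ is even and nonnegative, and $\int K=1$. It is positive near $0$ and vanishes outside $[-\kappa,\kappa]$.
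\end{assumption}

If $g$ is constant, then $f=f^k=g$, and $g$ is the only minimizer of $P_\gamma$ and of $P_\gamma^k$. So let $g$ have $n\ge1$ jumps $t_1<\dots<t_n$. Put $t_0=0$ and $t_{n+1}=1$, and let $a_i$ be the value of $g$ on $(t_i,t_{i+1})$. We write $l_{\min}$ for the least length of these $n+1$ intervals, and $h_{\min}$, $h_{\max}$ for the least and greatest of the heights $|a_i-a_{i-1}|$. Our condition on the parameters is
\begin{equation}\label{eq:range}
  h_{\max}\,\rho<\gamma<h_{\min}\bigl(\tfrac12l_{\min}-3\rho\bigr),
\end{equation}
with $\rho=\kappa$ in the continuous case and $\rho=\kappa+\eta_k$ in the discrete case. With the same $\rho$, Theorems~4.4 and~4.5 of \cite{WSD} assume
\begin{equation}\label{eq:oldrange}
  2h_{\max}\,\rho\le\gamma\le\tfrac12h_{\min}l_{\min}-(h_{\min}+6h_{\max})\,\rho ,
\end{equation}
together with the bound on $\rho$ which says that this range is nonempty. Since $\rho>0$, \eqref{eq:oldrange} implies \eqref{eq:range}. For jumps of equal height, for example, \eqref{eq:range} allows $\rho<l_{\min}/8$, whereas \eqref{eq:oldrange} requires $\rho\le l_{\min}/18$.

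We first consider a single edge. For data $\varphi$ on a bounded open interval $C$, let
\[
  E_C(u)=\gamma\cdot\#\{\text{jumps of $u$ in }C\}+\int_C|u-\varphi| .
\]
We call $u$ a \emph{rounding of $\varphi$ to $\{a,b\}$} if, for almost every $x\in C$, the value $u(x)$ is a point of $\{a,b\}$ nearest to $\varphi(x)$.

\begin{lemma}\label{lem:edge}
Let $C\supset(t-\frac l2,t+\frac l2)$, let $h=|b-a|$, and suppose that
\[
  0<h\rho<\gamma<h\bigl(\tfrac l2-3\rho\bigr).
\]
Let $\varphi$ be measurable with values between $a$ and $b$, equal to $a$ to the left of $T=[t-\rho,t+\rho]$ and equal to $b$ to the right of $T$. Put $d=\min\{|\varphi-a|,|\varphi-b|\}$. Then every step function $u$ on $C$ satisfies
\begin{equation}\label{eq:edge}
  E_C(u)\ge\gamma+\int_Cd .
\end{equation}
Equality holds if and only if $u$ is a rounding of $\varphi$ to $\{a,b\}$ with exactly one jump.
\end{lemma}

\begin{proof}
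After translating and reflecting the values, we have $a=0$ and $b=h$. The function $d$ is at most $h/2$ and vanishes outside $T$, so $\int_Cd\le h\rho<\gamma$. Hence \eqref{eq:edge} holds strictly if $u$ has two or more jumps.

Otherwise $u$ takes only the values $\alpha=\min u$ and $\beta=\max u$. We may assume that they lie in $[0,h]$, since truncating $u$ to this range would otherwise strictly decrease $E_C$. Put $\delta=\alpha+(h-\beta)$. Both values of $u$ are within $\delta$ of $\{0,h\}$, and so
\[
  |u-\varphi|\ge
  \begin{cases}
    \alpha&\text{to the left of }T,\\
    d-\delta&\text{on }T,\\
    h-\beta&\text{to the right of }T.
  \end{cases}
\]
The interval $T$ has length $2\rho$, and each of the two outer parts has length at least $\frac l2-\rho$. Integration yields
\begin{equation}\label{eq:key}
  \int_C|u-\varphi|\ge\int_Cd+\delta\bigl(\tfrac l2-3\rho\bigr).
\end{equation}
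If $u$ is constant, then $\delta=h$. The last term then exceeds $\gamma$, and \eqref{eq:edge} holds strictly. If $u$ has one jump, then \eqref{eq:key} gives \eqref{eq:edge}, strictly unless $\delta=0$. If $\delta=0$, the values of $u$ are $0$ and $h$, so that $|u-\varphi|\ge d$ pointwise. The integrals of these two functions agree exactly when $u$ is a rounding.
\end{proof}

To apply the lemma, we cut $(0,1)$ halfway between consecutive jumps of $g$. This gives open intervals $C_1,\dots,C_n$, where $C_i$ contains $(t_i-\frac12l_{\min},t_i+\frac12l_{\min})$ and has distance at least $\frac12l_{\min}$ from all other jumps. Condition \eqref{eq:range} implies $\frac12l_{\min}>3\rho>\kappa$. Therefore only the jump at $t_i$ affects the convolution on $C_i$, and
\begin{equation}\label{eq:profile}
  f(x)=\frac{a_{i-1}+a_i}{2}+(a_i-a_{i-1})\,\psi(x-t_i)\quad\text{for }x\in C_i,
  \qquad\psi(s)=\int_0^sK .
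\end{equation}
By Assumption~\ref{as:kernel}, the function $\psi$ is odd, satisfies $0<\psi\le\frac12$ on $(0,\infty)$, and equals $\frac12$ on $[\kappa,\infty)$.

\begin{theorem}\label{thm:recovery}
Let $f=K*g$ with $K$ as in Assumption~\ref{as:kernel}. If \eqref{eq:range} holds with $\rho=\kappa$, then $g$ is the unique minimizer of $P_\gamma$.
\end{theorem}

\begin{proof}
By \eqref{eq:profile}, Lemma~\ref{lem:edge} applies on $C_i$ with $\varphi=f$, $t=t_i$ and $l=l_{\min}$. The only rounding of $f$ to $\{a_{i-1},a_i\}$ on $C_i$ is $g$, because $\psi(s)$ has the sign of $s$. So, for all $u\in\PC$,
\begin{equation}\label{eq:sum}
  P_\gamma(u)\ge\sum_{i=1}^nE_{C_i}(u)\ge\sum_{i=1}^nE_{C_i}(g)=P_\gamma(g),
\end{equation}
and equality forces $u=g$ on every $C_i$.
\end{proof}

For sampled data, it remains to identify the roundings. An \emph{$X^k$-discretization} of $g$ is a function obtained by moving each jump of $g$ to a nearest point of $X^k$ while keeping the values $a_i$.

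\begin{theorem}\label{thm:recoveryDiscrete}
Let $f=K*g$ with $K$ as in Assumption~\ref{as:kernel}, and let $f^k$ be obtained by integral sampling or by point sampling at midpoints. If \eqref{eq:range} holds with $\rho=\kappa+\eta_k$, then the minimizers of $P^k_\gamma$ are exactly the $X^k$-discretizations $g^k$ of $g$. In particular, the minimizer is unique if each $t_i$ has only one nearest grid point. Moreover, $\|g^k-g\|_1\le\frac12nh_{\max}\eta_k$, so the minimizers converge to $g$ as the mesh size tends to $0$.
\end{theorem}

\begin{proof}
Let $x\in C_i$ lie in the open grid interval $I$ with midpoint $m$. If $|x-t_i|>\rho$, then $I$ has distance more than $\kappa$ from all jumps of $g$. In this case $f^k(x)=g(x)$, and $m$ lies on the same side of $t_i$ as $x$.

If $|x-t_i|\le\rho$, then $I\subset C_i$, since $\rho+\eta_k<\frac12l_{\min}$. Hence $f^k(x)$ is given by \eqref{eq:profile} with $\psi(x-t_i)$ replaced by $\psi(m-t_i)$ or by the mean of $\psi$ over $I-t_i$. Both numbers lie in $[-\frac12,\frac12]$ and have the same sign as $m-t_i$, zero included. For the mean, this holds because $\int_0^s\psi$ is a strictly increasing function of $|s|$.

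Thus Lemma~\ref{lem:edge} applies on $C_i$ with $\varphi=f^k$. Furthermore, $f^k(x)$ is nearer to $a_{i-1}$ if $m<t_i$, nearer to $a_i$ if $m>t_i$, and equally near to both if $m=t_i$. So $u\in\PC^k$ is a rounding on $C_i$ exactly when it is a single step from $a_{i-1}$ to $a_i$ there, located at a grid point whose two adjacent midpoints satisfy $m_-\le t_i\le m_+$. These are the grid points nearest to $t_i$.

Consequently, the functions in $\PC^k$ which attain equality in \eqref{eq:edge} on every $C_i$ are the $X^k$-discretizations $g^k$. Summing as in \eqref{eq:sum} gives $P^k_\gamma(u)\ge P^k_\gamma(g^k)$ for all $u\in\PC^k$, with equality only if $u$ is an $X^k$-discretization. Finally, each jump is moved by at most $\eta_k/2$, which gives the error bound, and \eqref{eq:range} remains valid when $\eta_k$ decreases.
\end{proof}

\section{Conclusion and open questions}

Each of the two analytic results of \cite{WSD} reduces to one inequality. For convergence, \eqref{eq:defect} shows that a minimizing sequence cannot lose mass in the limit. For recovery, \eqref{eq:key} shows that a change of the levels costs more on the plateaus than it can gain in the blurred zone.

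We have not tried to optimize the constants in \eqref{eq:range}, and we leave open the exact range of $\gamma$ for a given kernel. Lemma~\ref{lem:edge} also requires exact data on the plateaus. A version allowing perturbations there would be a step towards explaining the recovery under noise which was observed numerically in \cite{WSD}.

\end{document}
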